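# NONCONVEX REFORMULATIONS WITHOUT SPURIOUS LOCAL MINIMIZERS FOR 0-1 QUADRATIC PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a subclass of 0-1 quadratic programs, Tian and Lu chose Lagrangian multipliers that leave a single local minimizer on the unit box. We ask whether the restriction to a subclass is necessary. It is necessary if each multiplier is constant or depends only on its own variable: on some instances with a unique optimum, every exact reformulation of this kind has at least $3^{n/6}$ local minimizers. We then remove the restriction in two ways. For every rational instance we construct, in polynomial time, a box constrained quadratic program in $7n+1$ variables whose local minimizers correspond exactly to the optimal solutions. For $n\ge5$ we obtain the same conclusion with no new variable, using polynomial multipliers whose degree is bounded by a large absolute constant. Consequently, box constrained quadratic programming remains NP-hard under the promise that there is only one local minimizer.

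## 1. Introduction

The subject of this paper is the 0-1 quadratic programming problem

$$\min\ F(x)=\tfrac12x^TQx+c^Tx\qquad\text{s.t. } x\in\{0,1\}^n,\tag{1}$$

where the symmetric matrix $Q$ and the vector $c$ are rational. If some variables range over $[0,1]$ instead, we speak of the mixed problem (MQP). Both problems are NP-hard.

Many authors have replaced (1) by a continuous problem. Raghavachari used a concave penalty for 0-1 programs in [10], and Lucidi and Rinaldi studied more general separable penalties in [6]. Billionnet and Elloumi convexified the objective in [2], and Lu et al. used nonconvex reformulations to tighten lower bounds in [5]. These methods do not exclude spurious local minimizers. In the recent simplex encoding of Miri et al. [7], every assignment is a strict local minimizer.

Tian and Lu addressed this difficulty in [13]. They added $\sum_i\lambda_i(x_i^2-x_i)$ to $F$ and regarded the resulting box constrained problem as solvable when it has a unique local minimizer. They gave a sufficient copositivity condition and computed suitable multipliers for a subclass of instances.

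We ask whether such a reformulation exists for *every* instance, and whether it can be written down without first solving (1). NP-hardness does not forbid this, because local minimization is itself hard. Murty and Kabadi proved this for testing local optimality in [8], and Ahmadi and Zhang proved it for finding a local minimizer in [1]. Kontogiannis et al. located the boundary between one and two negative eigenvalues in [4].

We give a negative answer in the framework of [13], and a positive answer once either additional variables or polynomial multipliers are allowed. The quadratic construction also answers a question of Pardalos and Vavasis [9], who asked whether local minimization becomes easier when there is only one local minimizer. The closest result we know, [1, Theorem 2.9], concerns algorithms that must also decide whether the local minimizer is unique.

Section 2 contains the negative result. Section 3 gives the quadratic reformulation, and Section 4 gives the reformulation in the original variables. Section 5 states the resulting algorithm, extends it to MQP, and derives the complexity consequence.

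Throughout, $V$ is the optimal value of (1) and $X^*$ is its set of optimal solutions. After scaling, we assume that $F$ is integer on $\{0,1\}^n$. We write $e$ for the all-ones vector, $u\cdot v$ for the inner product, $\|\cdot\|$ for the Euclidean norm and $v_+$ for the positive part. The symbol $[\,\cdot\,]$ around a statement denotes its indicator. Local minimizers are taken relative to the box and need not be strict.

## 2. Lagrangian reformulations and separable multipliers

We allow the multipliers to be functions of $x$ and put

$$L(x)=F(x)+\sum_{i=1}^n\lambda_i(x)(x_i^2-x_i).\tag{2}$$

We call $L$ *exact* if $L\ge V$ on $[0,1]^n$. For constant multipliers, this says that $\lambda$ is optimal for the extended Lagrangian dual of [13]. The property we want is stronger, and we state it so that additional variables are permitted.

**Condition 1. (Spurious-free condition)** The reformulation has optimal value $V$, and projection onto the variables $x$ is a bijection from its set of local minimizers onto $X^*$.

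The next theorem covers constant multipliers, and also every continuous separable penalty that vanishes at $0$ and $1$.

**Theorem 2.1.** *For every $m\ge1$ there is an instance of (1) with $n=6m$ and a unique optimal solution that has the following property. Let $g_1,\dots,g_n$ be continuous on $[0,1]$ with $g_i(0)=g_i(1)=0$. If $L=F+\sum_ig_i(x_i)\ge V$ on $[0,1]^n$, then $L$ has at least $3^m$ local minimizers.*

**Proof.** First let $m=1$. With indices modulo 6, define

$$N(x)=\sum_{i=1}^6\big(x_{i-1}x_ix_{i+1}+(1-x_{i-1})(1-x_i)(1-x_{i+1})\big).$$

The cubic terms cancel, so $N$ is quadratic. Let $z=(0,0,1,0,1,1)$ and $F=400N+\|x-z\|_1$. The last term is affine on the box, and the additive constant in $F$ is immaterial. Then $V=0$ and $X^*=\{z\}$.

The function $N$ vanishes on the edge joining $z$ to $(0,1,1,0,1,1)$. By cyclic symmetry, it vanishes on an edge in each direction $i$. On that edge $F\le6$ and $L=F+g_i(x_i)$, so $g_i\ge-6$. Hence $L\ge400N-36$ on the box.

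Let $a$ be either of the two alternating 0-1 vectors, and let $U=\{x\in[0,1]^6:\|x-a\|_\infty\le\frac12\}$. If $x\in U$ and $x_i=\frac12$, then $N(x)\ge\frac18$, because $a_{i-1}=a_{i+1}$. Thus $L(x)\ge14>L(a)$. A minimizer of $L$ over $U$ therefore has no coordinate equal to $\frac12$, so it is a local minimizer over the box. Together with $z$, this gives three distinct local minimizers.

For general $m$, add $m$ copies on disjoint variables. Fixing all other copies at $z$ shows that each copy of $L$ is nonnegative. Products of their local minimizers are local minimizers of $L$. $\square$

## 3. Quadratic reformulation with additional variables

Let $A=\frac12Q+\operatorname{Diag}(c)$ and $f(x)=x^TAx$, so that $f=F$ on $\{0,1\}^n$. Put

$$\alpha=\sum_{i,j}|A_{ij}|,\qquad C=12\alpha+6,\qquad\varepsilon=\frac1{n+2}.$$

For a vector $x$, write $x^1=x$ and $x^0=e-x$. The variables of the reformulation are

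$$x\in[0,1]^n,\qquad p=(\beta,u^0,u^1,w^0,w^1)\in[0,1]\times[0,2]^{4n},\qquad r^0,r^1\in[0,1]^n.$$

Rescaling $u$ and $w$ turns this domain into the unit box. The vectors $u^\sigma$ are meant to hold a scaled copy $\beta x^\sigma$ of the current solution, and the vectors $w^\sigma$ a scaled copy $\beta y^\sigma$ of a competitor. The two are compared by the quadratic form

$$h(p)=f(w^1)-f(u^1)+C(w^0\cdot w^1-u^0\cdot u^1)+\varepsilon\big(\beta^2+u^0\cdot w^1+u^1\cdot w^0+\tfrac12u^0\cdot u^1\big).$$

Let $M\ge C$ be the sum of the absolute values of its coefficients. Then

$$|h(p)|\le M\|p\|_\infty^2,\qquad|\nabla h(p)\cdot p'|\le2M\|p\|_\infty\|p'\|_\infty.\tag{3}$$

Set $\eta=\varepsilon/(40M)$ and $K=M/\eta^2$, and define

$$G=f(x)+Cx^0\cdot x^1+h(p)+K\Big(\sum_{\sigma=0,1}\|u^\sigma+r^\sigma-x^\sigma\|^2+\|u^0+u^1-\beta e\|^2+\|w^0+w^1-\beta e\|^2\Big).\tag{4}$$

**Theorem 3.1.** *For every instance of (1), the local minimizers of $G$ are exactly the points with $x\in X^*$, $p=0$ and $r^\sigma=x^\sigma$. In particular, $G$ satisfies Condition 1.*

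**Proof.** The function $G$ is strictly convex in $r$, and its minimizer $r^\sigma=(x^\sigma-u^\sigma)_+$ depends continuously on the other variables. So at a local minimizer of $G$, the vector $r$ has this value and $(x,p)$ is a local minimizer of $q+KP$, where

$$q=f(x)+Cx^0\cdot x^1+h(p),$$

$$P=\sum_\sigma\|(u^\sigma-x^\sigma)_+\|^2+\|u^0+u^1-\beta e\|^2+\|w^0+w^1-\beta e\|^2.$$

Fix such a point. Let $d_i$ be the direction that raises $x_i$ and $u_i^1$ and lowers $u_i^0$, all at unit rate. Along $d_i$, the function $P$ is constant, the second derivative of $q$ is $-\varepsilon$, and the first derivative of $q$ is

$$2\big(A(x-u^1)\big)_i+C\big((x_i^0-u_i^0)-(x_i^1-u_i^1)\big)+\varepsilon\big(w_i^0-w_i^1+\tfrac12(u_i^0-u_i^1)\big).\tag{5}$$

*Step 1: the competitor.* No entry of $u$ or $w$ equals 2, since the corresponding partial derivative would be at least $2K-4M>0$. Raising $w_i^1$ and lowering $w_i^0$ at the same rate keeps $P$ constant. Along this line $q$ is strictly concave, because $A_{ii}<C$. So one of the two entries is zero, and we can choose $y\in\{0,1\}^n$ with $w_i^{1-y_i}=0$ for all $i$.

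*Step 2: $x$ is binary.* Suppose that $0<x_i<1$. Strict concavity along $d_i$ forces $u_i^\sigma=0$ for some $\sigma$. Let $\tau=1-\sigma$. If $u_i^\tau<x_i^\tau$, then $P$ is locally independent of $x_i$ while $q$ is strictly concave in $x_i$, which is impossible. Hence $u_i^\tau\ge x_i^\tau>0$.

A small change of $x_i$ alone that lowers $x_i^\sigma$ does not raise $P$. It changes $q$ at a rate of at most $2\alpha+C(2x_i^\sigma-1)$. This rate must be nonnegative, so $x_i^\sigma\ge\frac13$.

Now the direction $\pm d_i$ that raises $x_i^\sigma$ and $u_i^\sigma$ is feasible. By (5), it changes $q$ at a rate of at most $4\alpha-C/3+3\varepsilon<0$. This is a contradiction.

*Step 3: $p$ is close to a ray.* Since $x$ is binary, $P=P_1+P_2$ as a function of $p$, where

$$P_1=\sum_i(u_i^{1-x_i})^2+\|u^0+u^1-\beta e\|^2+\|w^0+w^1-\beta e\|^2,\qquad P_2=\sum_i(u_i^{x_i}-1)_+^2.$$

Shrinking $p$ toward zero does not raise $P_2$, and $h+KP_1$ is a quadratic form. Therefore $h+KP_1\le0$ at $p$.

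By (3), each linear form that is squared in $P_1$ has absolute value at most $\eta\|p\|_\infty$. It follows that $\|p\|_\infty\le\beta+\eta\|p\|_\infty$, so $\|p\|_\infty\le2\beta$. With $\bar p=(1,x^0,x^1,y^0,y^1)$ we obtain

$$\|p-\beta\bar p\|_\infty\le4\eta\beta.\tag{6}$$

Moreover,

$$\Delta:=h(\bar p)=F(y)-F(x)+\varepsilon(1+\|x-y\|_1).\tag{7}$$

The last term lies in $[\varepsilon,1-\varepsilon]$ and $F$ takes integer values, so $|\Delta|\ge\varepsilon$.

*Step 4: $p=0$.* Otherwise $\beta>0$. By (3) and (6),

$$|\nabla h(p)\cdot\bar p-2\beta\Delta|\le8M\eta\beta=\varepsilon\beta/5.$$

So $\nabla h(p)\cdot\bar p$ has the sign of $\Delta$. The function $P_1$ is constant along $\bar p$. The direction $-\bar p$ is feasible by (6) and does not raise $P_2$. Hence $\Delta<0$, and in particular $y\ne x$.

If $\beta(1+4\eta)<1$, then all entries of $p$ are below 1, and $\bar p$ is a feasible descent direction. Therefore $\beta\ge1-4\eta$, and (6) gives $\|p-\bar p\|_\infty\le8\eta$.

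Take $i$ with $y_i\ne x_i$. The direction $(y_i-x_i)d_i$ is feasible at $(x,p)$. By (5), the derivative of $q$ in this direction equals $-\varepsilon/2$ at $(x,\bar p)$. By (3), it is at most $-\varepsilon/2+16M\eta<0$ at $(x,p)$. This contradiction shows that $p=0$.

*Step 5: $x$ is optimal.* If it is not, form $\bar p$ with some $y\in X^*$. Then $\Delta<0$ by (7), and $q+KP$ equals $F(x)+s^2\Delta$ at $(x,s\bar p)$ for $0\le s\le1$. This contradicts local minimality.

Thus every local minimizer is one of the listed points. All of them have $G=V$, and $G$ attains its minimum. So all of them are global minimizers. $\square$

**Remark 1.** The function $G$ is a reformulation in the sense of [13] for a larger MQP. That problem has objective $G-Cx^0\cdot x^1$, with $x$ binary and the other variables continuous. The multipliers are $-C$ for the $x_i$ and zero for the rest.

## 4. Polynomial multipliers and reformulation in the original variables

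We now store the competitor in the fractional values of the original variables. We first build a finite landscape inside the box and then extend it to a polynomial. Throughout this section $n\ge5$.

Partition $\{1,\dots,n-1\}$ into blocks $B_1,B_2,\dots$ of sizes between 4 and 7. Give each index a type, 0 or 1, so that every block has at least two indices of each type. Put $\bar B_1=B_1\cup\{n\}$, and $\bar B=B$ for the other blocks. Number the at most 256 words $y\in\{0,1\}^{\bar B}$ from 1 onward, and let $m_y$ be the number of $y$ divided by 1024.

When $x_n\in\{0,1\}$, call a coordinate $i\in B$ *open* if its type equals $x_n$, and *closed* otherwise. The admissible values are:

- $0$ and $1$ for a closed coordinate;
- $0$, $\frac12$, $1$, and all $m_y$ and $1-m_y$ for an open coordinate.

A coordinate equal to $m_y$ or $1-m_y$ is said to *carry* $y$. A *state* is a point with $x_n\in\{0,1\}$ whose other coordinates are admissible. Every vertex of the box is a state. Two states are *adjacent* if they differ in $x_n$ and each other coordinate differs by at most $\frac12$.

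The same notions apply to *block states*, which consist of $x_n$ and the coordinates in one block. The *word* of a block state is the word carried by its first carrying coordinate. If no coordinate carries one, it is $(\lfloor x_i\rfloor)_{i\in\bar B}$.

**Lemma 4.1.** *From every block state with word $y$, a walk of at most six steps through block states with word $y$ leads to a binary block state.*

**Proof.** In each of the first four steps, move as follows. Each coordinate that closes goes to the nearer of 0 and 1, or to $y_i$ if it was at $\frac12$. One coordinate that opens goes to the nearer of $m_y$ and $1-m_y$. The other opening coordinates go to $\frac12$.

Each type opens twice, and we use different carriers on the two occasions. Then every coordinate visits $\frac12$ and afterwards stays within $\frac12$ of $y_i$. A fifth step can therefore move every coordinate of the block to $y_i$.

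The resulting word is $y$, unless the block is $B_1$ and $x_n\ne y_n$. In that case, let one opening coordinate carry $y$ in the fifth step and return it to $y_i$ in a sixth. $\square$

For a state $x$, let $\delta(x)\in\{0,1\}^n$ be the concatenation of the words of its blocks. Let $\rho_B(x)$ be the length of a shortest walk as in Lemma 4.1. Define

$$\rho=\rho_{B_1}+2\sum_{B\ne B_1}\rho_B,\qquad E(x)=F(\delta(x))+\frac{\rho(x)}{6n}.$$

There are fewer than $n/4$ blocks, so $0\le\rho\le3n$. On the vertices, $E=F$.

**Lemma 4.2.** *Every state outside $X^*$ has an adjacent state at which $E$ is smaller by at least $1/(6n)$.*

**Proof.** Suppose first that the state is a vertex, and take $y\in X^*$. In each block, let one opening coordinate carry the relevant part of $y$ and leave the others in place. The new state has $E\le V+\frac12$, while the old one has $E\ge V+1$.

Now suppose that the state is not a vertex. Let every nonbinary block take the first step of a shortest walk, and leave the binary blocks other than $B_1$ in place. If $B_1$ is binary, let one of its opening coordinates carry its current word. This raises $\rho_{B_1}$ to 1, but some other block is then nonbinary and lowers $\rho$ by 2. In all cases $\delta$ is unchanged and $\rho$ decreases. $\square$

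Next we join adjacent states by curves parametrized by $t=x_n$. Fix $i<n$. An *arc* of coordinate $i$ is a pair $a=(a_0,a_1)$ with $|a_0-a_1|\le\frac12$, where $a_\tau$ is admissible when $x_n=\tau$.

Straight lines are unsuitable for polynomial interpolation, because they meet outside the box. The next lemma sends those meeting points to infinity. Let

$$R_0=\mathbb Q[s,t,(1-t)^{-1}],\qquad R_1=\mathbb Q[s,t,t^{-1}].$$

**Lemma 4.3.** *There are continuous functions $\gamma_a:[0,1]\to[0,1]$ with $\gamma_a(0)=a_0$ and $\gamma_a(1)=a_1$, and a polynomial $D(t)\ge1$ on $[0,1]$, such that*

$$\pi(s,t)=\prod_a\big(D(t)(s-\gamma_a(t))\big)$$

*belongs to $\mathbb Q[s,t]$. Moreover, for each $\tau\in\{0,1\}$ and each value $v$ admissible at $x_n=\tau$, there is $\chi_{\tau,v}\in R_\tau$ such that*

$$\chi_{\tau,v}(\gamma_a(t),t)=[a_\tau=v]\ \text{ for all arcs $a$ and }0<t<1,\qquad\partial_s\chi_{\tau,v}\in\pi^2R_\tau.$$

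**Proof.** Let $\ell_a(t)=(1-t)a_0+ta_1$. Suppose that two arcs $a,b$ differ at both ends. At the closed end one is 0 and the other is 1. At the open end the first is at most $\frac12$ and the second is at least $\frac12$. Thus $\ell_a-\ell_b$ has no root in $[0,1]$.

Let $T$ be the finite set of roots of all such differences. Choose a rational $\xi\in(0,1)$ different from every $\ell_a(\theta)$ with $\theta\in T$, and put

$$D(t)=\prod_{\theta\in T}\Big(1+\frac{t(1-t)}{\theta(\theta-1)}\Big),\qquad\gamma_a(t)=\xi+\frac{\ell_a(t)-\xi}{D(t)}.$$

Then $D\ge1$ on $[0,1]$, $D(0)=D(1)=1$, and $D$ vanishes on $T$. So $\gamma_a$ has the required range and endpoints. Each factor of $\pi$ is the polynomial

$$\phi_a=D(t)(s-\xi)-\ell_a(t)+\xi.$$

If $a_0\ne b_0$, then $\phi_a$ and $\phi_b$ generate the unit ideal of $R_0$. Indeed, their difference $\ell_b-\ell_a$ is a nonzero multiple of $1$, of $1-t$, or of $t-\theta$ with $\theta\in T$. In the first two cases it is a unit. In the third case the ideal contains $\phi_a(s,\theta)=\xi-\ell_a(\theta)\ne0$.

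Hence the elements $\Phi_v=\prod_{a:a_0=v}\phi_a$ are pairwise comaximal, and so are their powers. The Chinese remainder theorem gives $\chi_{0,v}$ with

$$\chi_{0,v}\equiv[v=v']\pmod{\Phi_{v'}^3}\qquad\text{for all }v'.$$

This function has the required values on the curves. Its derivative in $s$ is divisible by every $\Phi_{v'}^2$. By comaximality, it is divisible by their product $\pi^2$. The case $\tau=1$ is symmetric. $\square$

The objects in Lemma 4.3 depend only on the type of $i$ and on $|\bar B|$. They can therefore be taken from a fixed finite list. We write $\pi_i$ for the polynomial $\pi(x_i,t)$ of coordinate $i$.

**Theorem 4.4.** *There is an absolute constant $d$ with the following property. For every instance of (1) with $n\ge5$, one can compute in polynomial time rational polynomials $\lambda_1(x),\dots,\lambda_n(x)$ of degree at most $d$ such that the local minimizers of the Lagrangian (2) on $[0,1]^n$ are exactly the points of $X^*$.*

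**Proof.** Each term of $E$ involves at most two blocks. So on the states with $x_n=\tau$, the function $E$ is a linear combination of $O(n^2)$ products of at most 14 indicators $[x_i=v]$. Replace each indicator by the function $\chi_{\tau,v}(x_i,t)$ of coordinate $i$, and call the result $E_\tau$.

By Lemma 4.3, there is an absolute integer $k\ge1$ such that $(1-t)^kE_0$ and $t^kE_1$ are polynomials whose derivatives in $x_i$ are polynomial multiples of $\pi_i^2$, for all $i<n$. Let $\psi$ be the polynomial with $\psi(0)=0$ and $\psi(1)=1$ whose derivative is proportional to $(t(1-t))^{k-1}$. It increases strictly on $[0,1]$. Also, $t^k$ divides $\psi$ and $(1-t)^k$ divides $1-\psi$. Therefore

$$L_0=(1-\psi)E_0+\psi E_1+\frac{\psi(1-\psi)}{12n}$$

is a polynomial, and $\partial_iL_0=\pi_i^2W_i$ with $W_i$ a polynomial for each $i<n$.

Choose $\kappa\ge1$ that bounds all $|W_i|$ and $|\partial_iW_i|$ on the box. Sums of absolute values of coefficients give such a bound. Define

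$$L=L_0+\kappa\sum_{i<n}\pi_i^2.$$

This polynomial has bounded degree and is computable in polynomial time.

Let $z,z'$ be adjacent states with $z_n=0$. They are joined by the curve on which $x_n=t$ and $x_i=\gamma_{(z_i,z_i')}(t)$. On this curve,

$$L=(1-\psi)E(z)+\psi E(z')+\frac{\psi(1-\psi)}{12n}.\tag{8}$$

This holds for $0<t<1$ by construction, and at the ends by continuity.

Every state has a neighbor, so $L=E$ on the states and $L=F$ on the vertices. Division of $L-F$ by the polynomials $x_i^2-x_i$ leaves a multilinear remainder. The remainder vanishes on $\{0,1\}^n$, so it is zero. Thus $L$ has the form (2), with multipliers of bounded degree that are computable in polynomial time.

Now let $x$ be a local minimizer, and suppose that $\pi_i\ne0$ at $x$ for some $i<n$. Near $x$ we have

$$\partial_iL=\pi_i^2\,\omega,\qquad\omega=W_i+2\kappa\sum_a\frac1{x_i-\gamma_a(t)}.$$

Since $|x_i-\gamma_a(t)|\le1$, we get $\partial_i\omega\le-\kappa$. There are three cases.

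- If $0<x_i<1$, then $\omega=0$, and so $\partial_i^2L=\pi_i^2\,\partial_i\omega<0$.
- If $x_i=0$, then every term of the sum is at most $-1$, and so $\partial_iL<0$.
- If $x_i=1$, then every term of the sum is at least $1$, and so $\partial_iL>0$.

Each case contradicts local minimality. Hence every $x_i$ with $i<n$ equals $\gamma_a(t)$ for some arc $a$. These arcs define two adjacent states, so $x$ lies on one of the curves above.

The right side of (8) is strictly concave in $\psi$. Thus $x$ is an endpoint of the curve, that is, a state. If $x\notin X^*$, take the adjacent state given by Lemma 4.2. Since $1/(6n)>1/(12n)$, formula (8) shows that $L$ decreases strictly from $x$ along the curve to that state. Therefore $x\in X^*$.

Finally, $L$ attains its minimum and equals $V$ on $X^*$. So every point of $X^*$ is a global minimizer. $\square$

**Remark 2.** The constant $d$ produced by this proof is very large, and we have not determined the least possible value. Theorem 4.4 is proved only for pure 0-1 problems.

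## 5. Proposed algorithm and example

We first reduce MQP to (1). Take an optimal solution of MQP with the fewest fractional coordinates, and let $S$ be the set of these coordinates. Then $(Qx+c)_S=0$. Moreover, $Q_{SS}$ is nonsingular, since otherwise we could move along a null vector, at constant cost, until another coordinate reached a bound. So this solution is determined by its pattern in $\{0,1,*\}^n$, where $*$ marks $S$.

Encode patterns by $2n$ bits. To each bit string assign the point obtained by solving $(Qx+c)_S=0$. If the string is not a pattern, the system is singular, or its solution is infeasible, assign the point 0.

By Cramer's rule, the values of these points have denominators at most $2^b$, for an explicit polynomially bounded $b$. The integers $\lfloor4^bF\rfloor$ therefore order the values faithfully. They are computed from the bit string by a circuit of AND and NOT gates that can be built in polynomial time.

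A gate $z=xy$ is enforced by the penalty $xy-2xz-2yz+3z$ of Rosenberg [11], and a gate $z=1-x$ by $(x+z-1)^2$. The output integer is linear in the output bits. Add the penalties to it, with a weight exceeding its range. The result is an instance of (1) whose optimal solutions encode optimal solutions of MQP.

**Algorithm 1.** Reformulation algorithm:

Step 1: If there are continuous variables, replace the problem by the 0-1 problem just described.

Step 2: Scale $F$ to be integer on $\{0,1\}^n$, and replace it by $2^nF(x)+\sum_i2^{i-1}x_i$.

Step 3: Compute $A$, $C$, $\varepsilon$, $M$ and $K$ as in Section 3.

Step 4: Return the box constrained problem with objective (4).

**Theorem 5.1.** *For every MQP with rational data, Algorithm 1 runs in polynomial time and returns a box constrained quadratic program with exactly one local minimizer. An optimal solution of the MQP can be computed from that minimizer in polynomial time. For a pure 0-1 problem, it is the $x$-part of the minimizer.*

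**Proof.** The sum added in Step 2 is injective on $\{0,1\}^n$ and takes values in $[0,2^n)$. So the new objective has a unique minimizer, and this minimizer is optimal for the old objective. All constants have polynomial length. The claim follows from Theorem 3.1 and the reduction above. $\square$

**Corollary 1.** *Consider quadratic programs on the unit box that are promised to have exactly one local minimizer. Unless P = NP, no polynomial-time algorithm finds a point at $\ell_\infty$-distance less than $\frac12$ from that minimizer.*

**Proof.** Apply Algorithm 1 to (1) and rescale $u$ and $w$. Rounding the $x$-part of such a point solves (1). $\square$

**Remark 3.** Uniqueness of the local minimizer therefore does not by itself make a reformulation efficiently solvable, unless P = NP. Under the strong second order condition of [13], the box constrained problem also has a unique KKT point. In contrast, every binary $x$ gives a KKT point of $G$, with $p=0$. Spurious KKT points cannot be avoided in Theorem 4.4 either, unless NP = coNP. If the KKT points of $L$ were exactly the points of $X^*$, then a vertex satisfying the KKT conditions would certify the optimal value.

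**Example 1.** Let $F=2x_1+2x_2-5x_1x_2$. The optimal solution is $e=(1,1)$, with $V=-1$, and the origin is a spurious local minimizer of $F$ on the square. In (4) we have $\varepsilon=\frac14$. Put $r^\sigma=x^\sigma-u^\sigma$ and let $s$ run from 0 to 1 in each row below.

| $x$ | $p=(\beta,u^0,u^1,w^0,w^1)$ | $G$ |
|---|---|---|
| $0$ | $s(1,e,0,0,e)$ | $-s^2/4$ |
| $se$ | $(1,(1-s)e,se,0,e)$ | $-1+(3-s-s^2)/4$ |
| $e$ | $(1-s)(1,0,e,0,e)$ | $-1+(1-s)^2/4$ |

The three rows form a strictly decreasing path from the origin to the optimal solution. The first introduces the competitor, the second moves $x$ to it, and the third erases the copies.

## 6. Conclusion

We have shown that separable multipliers cannot always remove the spurious local minimizers of a 0-1 quadratic program. They can always be removed in polynomial time, either with $6n+1$ additional variables or, for $n\ge5$, with polynomial multipliers of bounded degree.

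Several ingredients have predecessors. Hiding a hard problem in the sign of a homogeneous form at a vertex, with complementary pairs of variables, goes back to Murty and Kabadi [8]. Homogeneity is also the main tool in [1]. Handing control between two copies of a solution is familiar from PLS-completeness proofs such as [12], and discrete search problems were embedded in smooth landscapes in [3]. Those constructions show that finding or recognizing a local solution is hard. Ours make the local minimizers coincide with the optimal solutions of an arbitrary given instance.

It remains open how small the degree in Theorem 4.4 can be made, and how many additional variables Theorem 3.1 really needs.
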